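# The Most Probable Welfare-Maximizing Committee: Polynomial Time for Three-Valued Ballots and an Approximation Scheme for Independent Approvals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When approval ballots are uncertain, a natural goal is to elect the committee that is most likely to maximize social welfare. Aziz, Guo, Kagita, Rastegari and Suzuki left the complexity of this problem open for independent approvals, even for three-valued ballots, where every approval probability is 0, 1/2 or 1. We give a deterministic polynomial-time algorithm that solves the three-valued case exactly, for any number of voters, candidates and seats. The result also holds if 1/2 is replaced by any fixed rational probability. For independent approvals with arbitrary rational probabilities, we give a polynomial-time approximation scheme with a multiplicative guarantee.

**Keywords:** Committee Voting · Uncertain Preferences · Social Welfare · Most Probable Top-$k$ Set

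## 1 Introduction

Approval Voting fills $k$ seats with the $k$ most approved candidates, and thereby maximizes utilitarian social welfare. In many applications the seats must be filled before all approvals are known. A voter may have inspected only a few candidates, or a platform may have to predict approvals from past behavior. The welfare-maximizing committee is then random, and the planner would like to choose the committee with the best chance of being right.

Aziz et al. [1] introduced this problem under the name ExistsSWM-Prob. They proved it NP-hard when a voter's approvals may be correlated. For independent approvals, they showed how to evaluate a given committee efficiently. However, they could find a best committee only in special cases: one voter, constant $k$, or a committee that succeeds with probability one. They left the general case open even for the *Three-Valued Approval* (3VA) model, where each entry of a ballot is "yes", "no" or a fair coin. They also proposed the study of approximation algorithms.

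The difficulty is that candidates cannot be assessed one at a time. Whether a safe candidate is preferable to a risky one depends on the score needed to win a seat, and the relevant distribution of that score depends on the rest of the committee. Sampling does not help, since the best success probability can be exponentially small. We therefore ask:

> *Can the most probable welfare-maximizing committee be found in polynomial time from three-valued ballots? How well can it be approximated when the approval probabilities are arbitrary?*

### 1.1 Our Results

Our main result is an exact polynomial-time algorithm for the 3VA model (Theorem 1). It also covers unknown entries that are approved with any fixed rational probability $\pi$. The degree of the polynomial is a large constant depending on $\pi$, so the result classifies the problem but does not provide a practical algorithm.

The algorithm first settles all candidates except those close to the boundary between winning and losing. We show that, among the possible choices of these remaining candidates, an optimal committee maximizes the linearization of the objective at that committee by a quadratic margin. After fixing two further statistics, we repeatedly optimize the linearization at the current committee. The margin forces each round to halve the distance to the optimum, so logarithmically many rounds reach it exactly.

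Our second result is a polynomial-time approximation scheme (PTAS) for arbitrary independent approvals (Theorem 2). We do not address the exact complexity of that more general model.

| Model | Aziz et al. [1] | This paper |
|---|---|---|
| 3VA | in P if $n=1$, $k$ is constant, or $p=1$ | **in P** (Thm. 1) |
| Candidate Probability | in P in the same special cases | **PTAS** (Thm. 2) |

*Table 1. Results for ExistsSWM-Prob$(p)$ and its optimization version.*

### 1.2 Related Work

The closest work is [1]. Imber et al. [6] study possible and necessary winners for incomplete approval ballots, and Aziz et al. [2] study the probability of justified representation.

In databases, Soliman and Ilyas [13] ask for the most probable top-$k$ set of records with uncertain scores and use sampling to obtain approximate answers; see also [9]. The polynomial algorithms of Yi et al. [14] concern a different query, over tuples with fixed scores and uncertain presence. Approximation schemes are known for selecting random variables with a large expected maximum or top-$k$ sum [10–12]. In those problems the rejected variables do not affect the objective.

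Several of our tools have precedents. Lemma 2 is a discrete counterpart, allowing ties, of an inequality of Lehmann [8] for continuous distributions. Rounding logarithms of tail probabilities for dynamic programming follows Eppstein and Lueker [4]. Optimizing successive linearizations goes back to Frank and Wolfe [5]. Deriving a gap from stability under exchanges is in the spirit of the Coulomb gap argument of Efros and Shklovskii [3].

## 2 Preliminaries

### 2.1 Uncertain Preference Models

There are $n$ voters, a set $C$ of $m$ candidates, and a committee size $1\le k<m$. In the **Candidate Probability model**, voter $i$ approves $c$ with a given rational probability $p_{i,c}$, independently over all pairs. For a fixed rational $\pi\in(0,1)$, the **$\pi$-3VA model** requires $p_{i,c}\in\{0,\pi,1\}$. The 3VA model is the case $\pi=1/2$.

Let $X_c$ be the number of approvals of $c$, and put
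$$f_c(t)=\Pr[X_c=t],\qquad S_c(t)=\Pr[X_c\ge t],\qquad F_c(t)=\Pr[X_c\le t].$$
Convolution preserves log-concavity of sequences [7], so all three are log-concave, with no internal zeros. We write $\nabla h(t)=h(t+1)-h(t)$.

### 2.2 Computational Problems

A committee $W$ is *social welfare maximizing* (SWM) if $\min_{a\in W}X_a\ge\max_{b\notin W}X_b$. Let $P(W)$ be the probability of this event. ExistsSWM-Prob$(p)$ asks whether some committee has $P(W)\ge p$. We call $W$ *optimal* if it maximizes $P$. Members of a committee are its *winners*, and the other candidates are its *losers*.

The *mirror* of an instance replaces $p_{i,c}$ by $1-p_{i,c}$ and $k$ by $m-k$. Complementing committees then preserves $P$.

### 2.3 The Boundary between Winners and Losers

Let $A_W=\prod_{a\in W}S_a$, $B_W=\prod_{b\notin W}F_b$ and $Q_W=A_WB_W$. As in [1], $P(W)$ equals the efficiently computable quantity $P(A_W,B_W)$, where
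$$P(A,B)=\sum_t\big(A(t)-A(t+1)\big)B(t)=\sum_tA(t)\big(B(t)-B(t-1)\big).\tag{1}$$

Call a pair $(A,B)$ of nonnegative log-concave sequences *regular* if $A$ is nonincreasing and vanishes for large $t$, $B$ is nondecreasing and vanishes for small $t$, and $Q=AB$ is not identically zero. A regular pair defines random integers $L\le U$ by
$$\Pr[L=s,\,U=t]=\frac{(B(s)-B(s-1))\,(A(t)-A(t+1))}{P(A,B)}\qquad(s\le t).$$
For a committee, these are the highest losing score and the lowest winning score, conditioned on the committee being SWM. We have
$$Q(t)=P(A,B)\Pr[L\le t\le U],\qquad \max_tQ(t)\le P(A,B)\le\sum_tQ(t).\tag{2}$$

To *restrict* a pair to an integer interval $J$, set $A=0$ to the right of $J$ and $B=0$ to the left of $J$. The value of the restricted pair is
$$P_J(A,B)=P(A,B)\Pr\big[[L,U]\cap J\ne\emptyset\big],$$
which depends only on the values of $A$ and $B$ on $J$. Using the two forms of (1) in turn, we see that for monotone pairs and $x,y\ge0$,
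$$A'\ge xA\text{ and }B'\ge yB\text{ on }J\quad\Longrightarrow\quad P_J(A',B')\ge xy\,P_J(A,B).\tag{3}$$

**Lemma 1.** *Let $(A,B)$ be regular and $j\ge1$. Suppose that $Q(t+j)\le\gamma Q(t)$ for all $t\ge s$. Then for $Y\in\{L,U\}$ and $t\ge s-1$,*
$$\Pr[Y>t+j]\le\gamma\Pr[Y>t].$$
*The symmetric statement holds for left tails.*

*Proof.* We have $\Pr[L=t]=Q(t)\rho(t)/P(A,B)$, where $\rho(t)=1-B(t-1)/B(t)$ is nonincreasing (put $\rho=1$ where $B=0$). This proves the claim for $L$. For $U$, use $\Pr[U>t]=\Pr[L>t+1]+Q(t+1)/P(A,B)$. ∎

## 3 Structure of Optimal Committees for Three-Valued Ballots

Sections 3–5 prove the following theorem. Routine estimates are proved in the appendix.

**Theorem 1.** *For every fixed rational $\pi\in(0,1)$, an optimal committee in the $\pi$-3VA model can be computed in deterministic polynomial time. In particular, ExistsSWM-Prob$(p)$ is in P under the 3VA model.*

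In this model $X_c=\ell_c+\mathrm{Bin}(u_c,\pi)$, where $\ell_c$ counts certain approvals and $u_c$ counts unknown entries. Let $r_c=\ell_c+u_c$, and call $(\ell_c,r_c)$ the *type* of $c$. A committee *splits* a type if it has both a winner and a loser of that type.

**Lemma 2.** *Let $a,a'$ have one type and $b,b'$ another, with $\ell_b<\ell_a\le r_a<r_b$. If $a,b\in W$ and $a',b'\notin W$, then*
$$P(W-b+a')+P(W-a+b')\ge2P(W).$$

*Proof.* Let $A_0,B_0$ be the products over the other winners and losers. By (1), the left side minus the right side is
$$\sum_tA_0(t)B_0(t)\,y_t^2-\sum_tA_0(t+1)B_0(t)\,x_t^2,$$
where $y_t=S_a(t)F_b(t)-S_b(t)F_a(t)$ and $x_t=F_b(t)-F_a(t)$.

The function $h=f_a/f_b$ is unimodal on $[\ell_b,r_b]$. Indeed, it vanishes outside $[\ell_a,r_a]$, and inside that interval the ratio
$$\frac{h(t+1)}{h(t)}=\frac{r_a-t}{r_b-t}\cdot\frac{t+1-\ell_b}{t+1-\ell_a}$$
is decreasing.

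Suppose $x_t>0$, so that $\mathbb E[h(X_b)\mid X_b\le t]=F_a(t)/F_b(t)<1$. If $h(t)$ were below this average, then $h$ would be nonincreasing from $t$ on, contradicting $\mathbb E\,h(X_b)=1$. Hence
$$y_t-x_t=f_a(t)F_b(t)-f_b(t)F_a(t)\ge0.$$
The same argument for upper tails shows that $x_t<0$ implies $y_{t+1}\le x_t$.

Charge each positive $x_t$ to $y_t$ and each negative $x_t$ to $y_{t+1}$. Signs are preserved, so no term is charged twice. Finally, $A_0(t+1)B_0(t)$ is at most the value of $A_0B_0$ at both $t$ and $t+1$. ∎

Call a committee *canonical* if it splits at most one type, and no winner $a$ and loser $b$ of different types satisfy both $\ell_b\ge\ell_a$ and $r_b\ge r_a$. This property is preserved by mirroring.

**Lemma 3.** *Some optimal committee is canonical. Moreover, up to exchanging candidates of equal type, the intersection of any canonical committee with $\{c:u_c\le u\}$ belongs to a list computable in time $2^u\,\mathrm{poly}(n,m)$.*

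*Proof.* Choose an optimal $W$ that lexicographically maximizes $\big(\sum_{c\in W}(\ell_c+r_c),\ \sum_{c\in W}r_c\big)$.

If $\ell_b\ge\ell_a$ and $r_b\ge r_a$, then $X_b$ stochastically dominates $X_a$. By (3), replacing a winner $a$ by such a loser $b$ does not decrease $P$, so their types must agree. Consequently, two split types would be nested as in Lemma 2. Both committees on the left side of that lemma would then be optimal, and one of them would be lexicographically larger than $W$. Thus $W$ is canonical.

For a canonical $W$, let $\chi(j)=\min_{a\in W}\max\{\ell_a,r_a-j\}$. A candidate $c$ outside the split type wins exactly when $\ell_c\ge\chi(u_c)$. We have $0\le\chi(0)\le n$ and $\chi(j)-\chi(j+1)\in\{0,1\}$. It suffices to enumerate $\chi$ up to $u$, the split type, and the number of its winners. ∎

## 4 Locating the Borderline Candidates

**Conventions.** We use a small constant $\eta>0$ and a large constant integer $N$, chosen in that order. The constants $\gamma_0,\gamma_1,\dots$ and those hidden in $\lesssim,\asymp,O,\Omega$ depend only on $\pi$, and not on $\eta$ or $N$. Put $M=\max\{N,n+1,m\}$ and $\langle z\rangle=1+|z|$. To *guess* an object means to try all possibilities.

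We first interpolate binomial tails smoothly. Define
$$\Lambda(x)=\ln(1-\pi+\pi e^x)-\pi x,\qquad G_\pm(z,v)=\ln\int_{\pm s>0}e^{zs-v^{-2}\Lambda(vs)}\,ds,\qquad\Psi=G_+-G_-.$$
For a candidate $c$, let
$$\sigma_c=\sqrt{u_c+1},\qquad z_c(t)=\frac{t-\ell_c-\pi\sigma_c^2}{\sigma_c},\qquad\psi_c(t)=\Psi\big(z_c(t),1/\sigma_c\big).$$
The function $\psi_c$ increases continuously from $-\infty$ to $+\infty$ on $(\ell_c,r_c+1)$, and we extend it by these two values.

For an integer $t$ in this interval, $S_c(t)$ is the probability that a $\mathrm{Beta}(t-\ell_c,r_c+1-t)$ variable is at most $\pi$. Writing that variable as $\pi e^{vs}/(1-\pi+\pi e^{vs})$ with $v=1/\sigma_c$ gives
$$S_c(t)=\frac1{1+e^{\psi_c(t)}},\qquad F_c(t-1)=\frac1{1+e^{-\psi_c(t)}}.\tag{4}$$
We use (4) to define $S_c$ and $F_c$ at real arguments.

**Lemma 4.** *There is $\gamma_0>0$ such that the following hold whenever $v>0$ and $v\langle z\rangle\le\gamma_0$.*

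*(a) $\Psi_z\asymp\langle z\rangle$ and $1+|\Psi|\asymp\langle z\rangle^2$. Also*
$$|\Psi_{zz}|+|\Psi_{zzz}|\lesssim1,\qquad|\Psi_v|\lesssim\langle z\rangle^3,\qquad|\Psi_{zv}|+|\Psi_{zzv}|\lesssim\langle z\rangle^2.$$

*(b) $\partial_z^2\ln(1+e^{\Psi})\gtrsim1$ if $z\ge-2$, and $\partial_z^2\ln(1+e^{-\Psi})\gtrsim1$ if $z\le2$.*

The function $\Psi$ increases in $z$ and has order $\pm v^{-2}$ at the ends of this domain. Therefore
$$v^{-2}\ge N\ln M\ \text{ and }\ |\Psi(z,v)|\lesssim\ln M\quad\Longrightarrow\quad v\langle z\rangle\lesssim N^{-1/2},\tag{5}$$
and such a point lies well inside the domain.

Fix a canonical optimal committee $W^*$ with sequences $A,B,Q$. Winners and losers now refer to $W^*$. Let $t_0$ maximize $Q$, and put $Q_1=\max\{Q(t_0-1),Q(t_0+1)\}$.

If $Q_1=0$, then $P(W^*)=Q(t_0)$. By (2), any committee maximizing $Q_W(t_0)$ is then optimal, and one is found by sorting the ratios $S_c(t_0)/F_c(t_0)\in[0,\infty]$. From now on assume $Q_1>0$.

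Let $\tau\le M$ be the least positive integer for which both $Q(t_0-\tau)$ and $Q(t_0+\tau)$ are at most $Q(t_0)/e$. By log-concavity,
$$Q(t+1)\le e^{-1/\tau}Q(t)\qquad\text{for }t\ge t_0+\tau-1,\tag{6}$$
and symmetrically on the left. Put $t_-=t_0-3\tau$ and $t_+=t_0+3\tau+1$.

**Lemma 5.** *There is an integer multiple $y_0$ of $\ln2$, with $|y_0|\le4\ln M$, such that every winner $a$ and every loser $b$ satisfy*

*(a) $S_a(t_0)\ge M^{-4}$ and $F_b(t_0)\ge M^{-4}$;*

*(b) $\psi_a(t_-)\le y_0+\ln2$ and $\psi_b(t_+)\ge y_0-\ln2$.*

*Proof.* (a) Suppose $x=S_a(t_0)<M^{-4}$. For every loser $b$, optimality and (2) give $Q_{W^*-a+b}(t_0)\le MQ(t_0)$, and hence $S_b(t_0)\le2Mx$. Thus $B(t_0-1)\ge1-2M^{-2}$. Log-concavity and $S_a(0)=1$ give
$$S_a(t_0-1)/S_a(t_0)\ge x^{-1/t_0}\ge1+1/M.$$
It follows that $Q(t_0-1)>Q(t_0)$, a contradiction. The claim for losers follows by mirroring.

(b) Let $I=[t_0-3\tau,t_0+3\tau]$. Lemma 1 and (6) give $P_I(A,B)\ge(1-2e^{-2})P(W^*)\ge P(W^*)/2$. Apply (3) to $W^*-a+b$ with
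$$x=\frac{S_b(t_+)}{S_a(t_-)},\qquad y=\frac{1-S_a(t_-)}{1-S_b(t_+)}.$$
Optimality gives $xy\le2$, that is, $\psi_a(t_-)\le\psi_b(t_+)+\ln2$. So the interval $[\max_a\psi_a(t_-)-\ln2,\ \min_b\psi_b(t_+)+\ln2]$ contains a multiple of $\ln 2$. By (a), the one closest to zero has absolute value at most $4\ln M$. ∎

Mirroring changes the sign of $y_0$. We run the algorithm on both the instance and its mirror, so we may assume $y_0\ge0$. Put $Z=\sqrt{1+y_0}$.

**The guessing phase.** Guess $t_0,\tau,y_0$, order the candidates by nondecreasing $u_c$, and proceed as follows.

1. Use Lemma 3 to guess the status (winner or loser) of all candidates with $u_c\le N\ln M$.
2. Call a remaining candidate *misplaced* if it is a winner with $z_c(t_0)\ge0$ or a loser with $z_c(t_0)<0$. Guess the first $N$ misplaced candidates. This determines the status of every candidate up to the last of them. Let $\sigma_0$ be their largest $\sigma_c$.
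3. A later candidate is a loser if $\psi_c(t_-)>y_0+\ln2$, and a winner if $\psi_c(t_+)<y_0-\ln2$. By (4), these are comparisons of rationals. Call the other later candidates *borderline*.
4. Guess the first $N$ borderline winners and the first borderline loser. This determines the status of every candidate up to the last of these $N+1$. Let $\sigma$ be their largest $\sigma_c$.

If step 2 or 4 asks for more candidates of some kind than exist, we guess all candidates of that kind, and $W^*$ is completely determined. Otherwise, call the undetermined candidates *open*, and let $C^\circ$ be their set. They are borderline and satisfy $\sigma_c\ge\sigma\ge\sigma_0\ge\sqrt{N\ln M}$. There are $M^{O(N)}$ guesses in total, and we analyze the correct one.

**Lemma 6.** *We have $\tau,Z\lesssim\sigma_0/\sqrt N$. For every borderline $c$ and $|t-t_0|\le4\tau$,*
$$\langle z_c(t)\rangle\asymp Z,\qquad|\psi_c(t)-y_0|\lesssim1+\tau Z/\sigma_c,\qquad\psi_c(t)\ge-O(1).$$

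*Proof.* The bound on $Z$ follows from $y_0\le4\ln M$.

Let $c$ be one of the guessed misplaced candidates. By Lemma 5(a) and (5), Lemma 4(b) applies within distance $2\sigma_c$ of $t_0$. So the logarithm of the factor of $c$ in $Q$ has second differences at most $-\Omega(\sigma_c^{-2})$ within distance $\sigma_c$ of $t_0$. All factors of $Q$ are log-concave, and $\nabla\ln Q(t_0)\le0$. Hence, for $1\le j\le\sigma_0$ and as long as $Q$ is positive,
$$\nabla\ln Q(t_0+j)\le-\Omega\Big(\sum_c\frac{\min\{j,\sigma_c\}}{\sigma_c^2}\Big)\le-\Omega\Big(\frac{Nj}{\sigma_0^2}\Big).$$
Summing over $j$, and arguing symmetrically on the left, gives $\tau\lesssim\sigma_0/\sqrt N$.

For a borderline $c$, some real $t\in[t_-,t_+]$ has $|\psi_c(t)-y_0|\le\ln2$. There $\langle z_c(t)\rangle\asymp Z$ by (5) and Lemma 4(a). Over the stated range, $z_c$ changes by $O(\tau/\sigma_c)=O(N^{-1/2})$. The remaining claims follow from $\Psi_z\asymp Z$ and $y_0=Z^2-1$. ∎

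## 5 Computing a Committee that Maximizes SWM Probability

We distinguish two cases, which differ in the choice of a length $w$ and a weight $\lambda$.

- **Narrow case:** $\tau Z\le\eta\sigma$. Put $w=\sigma/Z$ and $\lambda=e^{-y_0}$.
- **Wide case:** $\tau Z>\eta\sigma$. Put $w=\sigma$ and $\lambda=1$. Here Lemma 6 gives $\tau,Z\gtrsim\eta\sqrt N$, so both are large.

In both cases $\tau\le\eta w$ and $M^{-4}\le\lambda\le1$. Only the analysis depends on the case.

### 5.1 The Objective near an Optimal Committee

Let $J=\{t\in\mathbb Z:|t-t_0|\le\gamma_1\sigma^2\}$ for a positive rational constant $\gamma_1\le\gamma_0/4$. For open candidates, Lemma 4 applies within distance 2 of $J$. In particular, $g_c=(\ln S_c,-\ln F_c)$ is a pair of finite functions on $J$.

A *completion* is a committee that agrees with $W^*$ outside $C^\circ$. For a completion $W$, and for functions $\alpha,\beta$ on $J$, define
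$$g_W=(\alpha_W,\beta_W)=\sum_{c\in W\setminus W^*}g_c-\sum_{c\in W^*\setminus W}g_c,\qquad\Theta(\alpha,\beta)=\ln P_J(Ae^\alpha,Be^\beta).$$
Thus $\Theta(g_W)=\ln P_J(A_W,B_W)$.

Call $(\alpha,\beta)$ *feasible* if $\alpha$ is a convex combination of the $\alpha_W$ and $\beta$ is a possibly different convex combination of the $\beta_W$. At a feasible point, the restriction of $(Ae^\alpha,Be^\beta)$ to $J$ is regular, so it defines variables $L$ and $U$. By (1), the derivative of $\Theta$ at that point in a direction $(\tilde\alpha,\tilde\beta)$ is
$$\mathbb E\,\tilde\alpha(L)+\mathbb E\,\tilde\beta(U).\tag{7}$$
Write $\mathcal L$ for the derivative at $0$, and $\mathcal H$ for the Hessian at the point under consideration.

Let $T$ be distributed as the mixture of $L$ and $U$ with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. Let $\kappa$ be the variance of $T$ at the point $0$. Finally, define a weight function and a seminorm by
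$$\omega(t)=e^{|t-t_0|/(10\tau)},\qquad\|(\alpha,\beta)\|=\max_{t,\,t+1\in J}\frac{\max\{|\nabla\alpha(t)|,\ |\nabla\beta(t)|/\lambda\}}{\omega(t)}.$$
Let $\mathcal B$ be the convex set of feasible points $g$ with $\|g\|\le\gamma_2/\tau$.

**Lemma 7.** *For a sufficiently small constant $\gamma_2\le1/8$, the following hold at every point of $\mathcal B$.*

*(a) For $Y\in\{L,U\}$ we have $\Pr[|Y-t_0|>j]\lesssim e^{-j/(2\tau)}$. Also $\operatorname{Var}T\asymp\kappa\lesssim\tau^2$. Every integer median $t_1$ of $T$ satisfies $|t_1-t_0|\le3\tau$ and $\mathbb E[(T-t_1)^2\omega(T)^2]\lesssim\kappa$.*

*(b) $|\mathcal H(g,g')|\lesssim\kappa\,\|g\|\,\|g'\|$ for all directions $g,g'$.*

*(c) Let $\hat g$ be the pair of linear functions $(xt,\lambda yt)$. In the narrow case, $\mathcal H(\hat g,\hat g)\gtrsim\kappa\min\{x^2,y^2\}$ if $xy>0$. In the wide case, $\mathcal H(\hat g,\hat g)\gtrsim\kappa x^2$ if $y=0$.*

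*Proof.* **Tails.** Moving from $0$ to a point of $\mathcal B$ changes the slopes of $\ln Q$ at $t_0+\tau-1$ and $t_0-\tau$ by at most $1/(2\tau)$. By log-concavity, (6) remains true with $2\tau$ in the exponent. By Lemma 1, the tails of $L$, $U$ and $T$ shrink by a factor $e^{-1/(2\tau)}$ per step beyond distance $\tau$ from $t_0$. This gives the tail bound, $\operatorname{Var}T\lesssim\tau^2$, and $|t_1-t_0|\le3\tau$.

A median is within one standard deviation of the mean, so $\mathbb E(T-t_1)^2\le2\operatorname{Var}T$. Hence $\Pr[|T-t_0|>4\tau]\le2\operatorname{Var}T/\tau^2$. Geometric decay beyond $4\tau$ now gives
$$\mathbb E[(T-t_1)^2\omega(T)^2]\lesssim\operatorname{Var}T.\tag{8}$$

**The Hessian.** Adding a constant to $\alpha$ or $\beta$ adds that constant to $\Theta$. So $\mathcal H$ depends only on increments, and is determined by the step functions $\mathbf 1_i(t)=\mathbf 1[t>i]$. We claim that
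$$\begin{aligned}
\mathcal H((\mathbf 1_i,0),(\mathbf 1_j,0))&=\Pr[L\le i]\Pr[L>j]&&(i\le j),\\
\mathcal H((0,\mathbf 1_i),(0,\mathbf 1_j))&=\Pr[U\le i]\Pr[U>j]&&(i\le j),\\
\mathcal H((\mathbf 1_i,0),(0,\mathbf 1_j))&=\Pr[L\le i]\Pr[U>j]&&(i\le j),\\
\mathcal H((0,\mathbf 1_i),(\mathbf 1_j,0))&=\Pr[U\le i]\Pr[L>j]&&(i<j).
\end{aligned}$$
The first two are covariances, by (1). If $(A',B')$ is the current restricted pair, bilinearity gives
$$\mathcal H((\alpha,0),(0,\beta))=\frac{P(A'\alpha,B'\beta)}{P(A',B')}-\mathbb E\,\alpha(L)\,\mathbb E\,\beta(U).$$
In the last two identities, replace $\mathbf 1_i$ by $\mathbf 1_i-1$. Every term of $P(A'\alpha,B'\beta)$ then vanishes, which proves the claim.

All these entries are nonnegative. Put $K_{ij}=\operatorname{Cov}(\mathbf 1_i(T),\mathbf 1_j(T))$. Then
$$K_{ij}\le\mathcal H\big((\mathbf 1_i,\lambda\mathbf 1_i),(\mathbf 1_j,\lambda\mathbf 1_j)\big)\le8K_{ij}.\tag{9}$$
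Indeed, for $i\ne j$ the middle term equals $(1+\lambda)^2K_{ij}$. For $i=j$ it lies between this value and twice this value, because $L\le U$.

Choose $\bar\omega$ with $\nabla\bar\omega=\omega$. Since $|\bar\omega(t)-\bar\omega(t_1)|\lesssim|t-t_1|\,\omega(t)$, (8) and (9) give
$$|\mathcal H(g,g')|\le8\|g\|\|g'\|\operatorname{Var}\bar\omega(T)\lesssim\|g\|\|g'\|\operatorname{Var}T.$$
If $xy>0$, nonnegativity and (9) also give $\mathcal H(\hat g,\hat g)\ge\min\{x^2,y^2\}\operatorname{Var}T$.

**Stability of the variance.** Let $\phi(t)=(t-\mathbb ET)^2$, so that $\|(\phi,\lambda\phi)\|\lesssim\tau$. By (7), the derivative of $\operatorname{Var}T$ in direction $g$ is
$$\mathcal H(g,(\phi,\lambda\phi))/(1+\lambda)=O(\tau\|g\|\operatorname{Var}T).$$
Integrating along a segment from $0$ gives $\operatorname{Var}T\asymp\kappa$ on $\mathcal B$. This proves everything except the wide case of (c), with constants independent of $\gamma_2$.

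In the wide case, $\mathcal H(\hat g,\hat g)=x^2\operatorname{Var}L$. Appendix B.1 shows that $\operatorname{Var}L\gtrsim\tau^2$ at $0$. The preceding argument, with direction $((t-\mathbb EL)^2,0)$, shows that $\operatorname{Var}L$ varies by $O(\gamma_2\tau^2)$ on $\mathcal B$. For small $\gamma_2$ we get $\operatorname{Var}L\gtrsim\tau^2\gtrsim\kappa$ throughout $\mathcal B$. ∎

The restriction to $J$ costs almost nothing, even relative to $\kappa$, which may be exponentially small.

**Lemma 8.** *We have $\kappa\ge Q_1/(4M^5)$, and every completion $W$ satisfies $\Theta(g_W)\le\Theta(0)+M^{-10}\kappa$.*

### 5.2 Optimal Committees Win by a Margin

A *swap* $(a,b)$ replaces an open winner $a$ by an open loser $b$. With $\Delta=\psi_a-\psi_b$, its *size* is
$$d=|\Delta'(t_0)|+|\Delta(t_0)|/w.$$
The swap is *steep* if $|\Delta(t_0)|\le\sqrt\eta\,wd$, and its *sign* is that of $\Delta'(t_0)$. Informally, a steep swap exchanges two candidates with similar chances of reaching $t_0$ but different variances.

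**Lemma 9.** *Let $(a,b)$ be a swap of size $d$ between different types, and let $(\alpha,\beta)=g_b-g_a$.*

*(a) $M^{-2}\lesssim d\lesssim Z/\sigma$.*

*(b) $\alpha(t_0)+\beta(t_0-1)=\Delta(t_0)$.*

*(c) For $\xi\in\{\alpha,\beta/\lambda\}$ and real $t\in[\min J,\max J]$, we have $|\xi'(t)|+w|\xi''(t)|\lesssim d\,\omega(t)^{1/2}$. In the wide case, also $\|(0,\beta)\|\lesssim\eta d/Z$.*

*(d) If the swap is steep, then $\alpha'(t_0)$ has the sign of the swap and absolute value $\gtrsim d$. In the narrow case, the same holds for $\beta'(t_0-1)/\lambda$.*

Let $g=(\alpha,\beta)$ be the sum of $g_b-g_a$ over swaps of total size $d$. By (c) and $\tau\le\eta w$, for $\xi\in\{\alpha,\beta/\lambda\}$ and $|t'-t_0|\le4\tau$ we have
$$\|g\|\lesssim d,\qquad|\xi'(t)-\xi'(t')|\lesssim d\,\frac{|t-t'|}{w}\,\omega(t)^{1/2}\lesssim\eta d\,\omega(t).\tag{10}$$

For a completion $W$, let $D(W)$ be the least total size of a family of disjoint swaps that turns $W^*$ into $W$. By (a), either $D(W)\gtrsim M^{-2}$, or $D(W)=0$ and $W$ has the same multiset of types as $W^*$. In the latter case $W$ is optimal. The next lemma is the central step.

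**Lemma 10.** *Every completion $W$ satisfies*
$$-\mathcal L(g_W)\gtrsim\kappa\,D(W)\min\{D(W),1/\tau\}.$$

*Proof.* Fix swaps attaining $D=D(W)$, and discard those between equal types. Let $\delta=\gamma_3/\tau$ for a constant $\gamma_3\le1$ that is small relative to $\gamma_2$. A *batch* is a single swap, or a nonempty set of swaps of total size at most $\delta$.

**An inequality for batches.** Consider a batch with total size $d$ and sum $g=(\alpha,\beta)$, and let $s=\min\{1,\delta/d\}$. In the narrow case, a single swap has size $O(\eta/\tau)$, so $s=1$. In the wide case, Lemma 9(a) gives $s\gtrsim1/Z$, so $\|(0,\beta)\|\lesssim\eta sd$. In both cases $\|(s\alpha,\beta)\|\lesssim sd$, and the points $(s\alpha,\beta)$ and $(0,\beta)$ lie in $\mathcal B$.

Let $\mathcal R=\Theta-\Theta(0)-\mathcal L$. By the second form of (1), $\mathcal R$ is convex in $\alpha$ for fixed feasible $\beta$. Thus
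$$\mathcal R(\alpha,\beta)\ge s^{-1}\mathcal R(s\alpha,\beta)-s^{-1}(1-s)\mathcal R(0,\beta).$$
The last term vanishes in the narrow case. In the wide case it is $O(\eta^2\kappa sd^2)$ by Lemma 7(b).

Performing the batch gives a completion, so $-\mathcal L(g)\ge\mathcal R(g)-M^{-10}\kappa$ by Lemma 8. Since $sd^2\gtrsim M^{-4}$ and $M\ge N$, we obtain
$$-\mathcal L(g)\ge s^{-1}\mathcal R(s\alpha,\beta)-O(\eta\kappa sd^2).\tag{11}$$

**Batches of steep swaps with a common sign.** Let $\hat g$ be the pair of linear functions with slopes $\alpha'(t_0)$ and $\beta'(t_0-1)$ in the narrow case, and with slopes $s\alpha'(t_0)$ and $0$ in the wide case. By Lemmas 9(d) and 7(c), $\mathcal H(\hat g,\hat g)\gtrsim\kappa s^2d^2$ throughout $\mathcal B$.

By (10) and the bound on $\|(0,\beta)\|$, we have $\|(s\alpha,\beta)-\hat g\|\lesssim\eta sd$. Since $\eta$ is small, Lemma 7(b) shows that the Hessian in direction $(s\alpha,\beta)$ is also $\gtrsim\kappa s^2d^2$. Taylor's formula and (11) give
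$$-\mathcal L(g)\gtrsim\kappa sd^2\asymp\kappa\,d\min\{d,1/\tau\}.\tag{12}$$

**A single swap that is not steep.** By (11) and Lemma 7(b), $\mathcal L(g)\le O(\kappa sd^2)=O(\tau d)$. On the other hand, (7), Lemma 9(b,c) and the tail bound give
$$\mathcal L(g)=\Delta(t_0)+O(\tau d).$$
Here $|\Delta(t_0)|>\sqrt\eta\,wd\ge\tau d/\sqrt\eta$. So $\Delta(t_0)$ is negative, and
$$-\mathcal L(g)\ge\tau d\gtrsim\kappa d/\tau.\tag{13}$$

**Summation.** By (12) and (13), every swap contributes a nonnegative amount to $-\mathcal L(g_W)$. One of the three classes (not steep, steep and positive, steep and negative) has total size at least $D/3$. If it is the first, (13) completes the proof.

Otherwise, partition that class into batches, all but at most one of size at least $\delta/2$. Such a partition is obtained from singletons by repeatedly merging two parts of size below $\delta/2$. If the exceptional batch has size at least $D/6$, it contributes $\Omega(\kappa D^2)$ by (12). If not, the other batches together contribute $\Omega(\kappa D/\tau)$. ∎

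### 5.3 The Algorithm

Guess an integer median $t_1$ of $T$ at the point $0$. For each open $c$, let $\nu_c\in\mathbb Z^2$ approximate
$$M^{10}\big(\nabla\ln S_c(t_1),\,-\nabla\ln F_c(t_1)\big)$$
within 1 in each coordinate. These slopes are $O(Z/\sigma)$, so the entries of $\nu_c$ are $O(M^{10})$. Guess $\Gamma=\sum_{c\in W^*\cap C^\circ}\nu_c$, and let $\mathcal F$ be the set of completions with this sum.

A linear function can be maximized over $\mathcal F$ in polynomial time by dynamic programming. A state records the number of candidates processed, the number selected, and the partial sum of the $\nu_c$.

> **Algorithm 1.** For the instance and for its mirror:
>
> 1. For each $t\in\{0,\dots,n\}$, record a committee maximizing $Q_W(t)$.
> 2. For each outcome of the guessing phase that determines a committee, record that committee.
> 3. For each other outcome, and each $t_1$ and $\Gamma$:
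>    - Find $W_0\in\mathcal F$ maximizing $\sum_{c\in W\cap C^\circ}\big(\ln S_c(t_1)-\ln F_c(t_1)\big)$.
>    - For $j=0,\dots,\lceil3\log_2M\rceil$, compute the laws of $L$ and $U$ for $(A_{W_j},B_{W_j})$ restricted to $J$. Find $W_{j+1}\in\mathcal F$ maximizing $\sum_{c\in W\cap C^\circ}\big(\mathbb E\ln S_c(L)-\mathbb E\ln F_c(U)\big)$.
>    - Record the last committee.
>
> Discard any guess for which a step is undefined, and complement the committees found for the mirror. Return a recorded committee with the largest exact value of $P$.

*Proof of Theorem 1.* It remains to analyze step 3 for the correct guesses. We first assume exact arithmetic.

Let $W\in\mathcal F$ with $D=D(W)>0$, and let $\xi\in\{\alpha_W,\beta_W/\lambda\}$. The definition of $\mathcal F$ gives $|\nabla\xi(t_1)|\le M^{-5}\lesssim D/w$. With (10), this yields
$$|\nabla\xi(t)|\lesssim\frac Dw\,(1+|t-t_1|)\,\omega(t)^{1/2},\qquad\text{and hence}\qquad\|g_W\|\lesssim\eta D.\tag{14}$$

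**The first committee is close to $W^*$.** Summing (14) gives $|\xi(t)-\xi(t_1)|\lesssim(D/w)(t-t_1)^2\omega(t)$ for $t\in J$. By (7) and Lemma 7(a),
$$\big|\mathcal L(g_W)-\alpha_W(t_1)-\beta_W(t_1)\big|\lesssim\frac Dw\,\mathbb E[(T-t_1)^2\omega(T)]\lesssim\frac{\eta\kappa D}{\tau}.$$
Since $W^*\in\mathcal F$, the choice of $W_0$ ensures $\alpha_{W_0}(t_1)+\beta_{W_0}(t_1)\ge0$. Write $D_j=D(W_j)$. Lemma 10 now gives $\min\{D_0,1/\tau\}\lesssim\eta/\tau$, and hence $D_0\lesssim\eta/\tau$.

**Each round halves the distance.** Suppose $D_j\le D_0$. By (10), $g_{W_j}\in\mathcal B$. Let $\mathcal L_j$ be the derivative of $\Theta$ at this point. By (7), $W_{j+1}$ maximizes $\mathcal L_j(g_W)$ over $\mathcal F$, so $\mathcal L_j(g_{W_{j+1}})\ge0$. Lemma 10, Lemma 7(b), (10) and (14) give
$$\kappa D_{j+1}\min\{D_{j+1},1/\tau\}\lesssim(\mathcal L_j-\mathcal L)(g_{W_{j+1}})\lesssim\kappa\,\|g_{W_j}\|\,\|g_{W_{j+1}}\|\lesssim\eta\kappa D_jD_{j+1}.$$
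Since $\kappa>0$ and $\eta$ is small, $D_{j+1}\le D_j/2$. The last committee therefore has distance at most $M^{-3}$. Positive distances are $\Omega(M^{-2})$, so its distance is zero and it is optimal.

**Precision.** By Lemma 8, $\kappa\ge2^{-\mathrm{poly}(M)}$, because $Q_1\ge\min\{\pi,1-\pi\}^{nm}$. The laws of $L$ and $U$ are rational with polynomial bit length. So polynomially many bits suffice to compute each candidate's weight within $M^{-10}\kappa$. This changes the comparisons above by $O(M^{-9}\kappa)$. Whenever the selected committee has positive distance, the margin in Lemma 10 is $\Omega(M^{-4}\kappa)$ and absorbs this error.

There are $M^{O(N)}$ guesses, each handled in polynomial time, and $N$ depends only on $\pi$. ∎

## 6 Approximation under the Candidate Probability Model

For arbitrary probabilities, log-concavity alone yields an approximation scheme.

**Theorem 2.** *In the Candidate Probability model, given an instance of bit length $b$ and $\varepsilon\in(0,1/2]$, a committee $W$ with $P(W)\ge(1-\varepsilon)\max_{W'}P(W')$ can be computed deterministically in time $(b/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.*

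*Proof.* We obtain the factor $1-6\varepsilon$, which suffices after rescaling. Let $W^*$ be optimal, with sequences $A,B,Q$, and let $t_0$ maximize $Q$. Consider the interval $I=\{t:Q(t)\ge\varepsilon Q(t_0)\}$.

With $j=\max I+1-t_0$, log-concavity gives $Q(t+j)\le\varepsilon Q(t)$ for $t\ge t_0$. By Lemma 1, $\Pr[L>\max I]\le\varepsilon$. Symmetrically, $\Pr[U<\min I]\le\varepsilon$. Thus $P_I(A,B)\ge(1-2\varepsilon)P(W^*)$.

Since $Q$ is unimodal, $I$ can be partitioned into $O(\varepsilon^{-1}\log(1/\varepsilon))$ intervals on each of which $\ln Q$ varies by at most $\varepsilon$. Let $G$ be the set of their endpoints. On each interval, the concave functions $\ln A$ and $\ln B$ lie above their chords. The two excesses sum to the excess of $\ln Q$, so each is at most $\varepsilon$.

Suppose that $W$ satisfies $A_W\ge e^{-\varepsilon}A$ and $B_W\ge e^{-\varepsilon}B$ on $G$. Concavity of $\ln A_W$ and $\ln B_W$ then gives $A_W\ge e^{-2\varepsilon}A$ and $B_W\ge e^{-2\varepsilon}B$ on all of $I$. By (3),
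$$P(W)\ge e^{-4\varepsilon}(1-2\varepsilon)P(W^*)\ge(1-6\varepsilon)P(W^*).$$

To find such a committee, guess $G\subseteq\{0,\dots,n\}$. For $t\in G$, round $\ln S_c(t)$ and $\ln F_c(t)$ to multiples of $\varepsilon/m$, with error at most $\varepsilon/m$. Forbid selecting $c$ if some $S_c(t)$ is zero, and forbid rejecting $c$ if some $F_c(t)$ is zero. All finite logarithms have absolute value $O(b)$.

Dynamic programming finds, within the stated time, one committee for each attainable vector of the $2|G|$ rounded sums that represent $\ln A_W$ and $\ln B_W$ on $G$. The committee with the same vector as $W^*$ has the required property. We return the best committee found. ∎

## 7 Conclusions

For three-valued ballots, the committee most likely to maximize social welfare can be found exactly in polynomial time. For arbitrary independent approvals, its success probability can be approximated within any fixed factor below one. It would be useful to have an exact algorithm for three-valued ballots with a small exponent. We also do not know whether Theorem 1 extends to several fixed intermediate probabilities, or whether Theorem 2 can be improved to a fully polynomial scheme.

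## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 4

Let $\varphi(s)=v^{-2}\Lambda(vs)$. Let $Y$ have density proportional to $e^{zs-\varphi(s)}$, and let $Y_\pm$ be $Y$ conditioned on $\pm Y>0$. We have $\varphi(0)=\varphi'(0)=0$ and $0<\varphi''\le1/4$, and $\varphi''\gtrsim1$ on $|s|\le1/v$. For small $\gamma_0$, the mode $s_0$ of $Y$ therefore has the sign of $z$ and satisfies $|s_0|\asymp|z|$.

The mode $s_\pm$ of $Y_\pm$ is $s_0$ or $0$. The density of $Y_\pm$ is log-concave and falls by a constant factor within distance 1 of its mode. Hence all fixed moments of $|Y_\pm-s_\pm|$ are $O(1)$. Since $\varphi''\le1/4$, the density of $Y$ is $O(1)$. So is the density of $Y_+$ when $z\ge0$, and that of $Y_-$ when $z\le0$.

(a) These facts give $\Psi_z=\mathbb EY_+-\mathbb EY_-\asymp\langle z\rangle$. Since $G_\pm(0,v)=O(1)$, integration gives $1+|\Psi|\asymp\langle z\rangle^2$.

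Since $\Lambda'''$ is bounded,
$$\partial_v\varphi'(s)=v^{-2}\big(vs\,\Lambda''(vs)-\Lambda'(vs)\big)=O(s^2).$$
Thus $|\partial_v\varphi(s_\pm)|\lesssim\langle z\rangle^3$ and
$$|\partial_v\varphi(Y_\pm)-\partial_v\varphi(s_\pm)|\lesssim\langle z\rangle^2(1+|Y_\pm-s_\pm|)^3.$$
Each remaining derivative of $G_\pm$ in the statement is a joint cumulant, with one argument $Y_\pm$ for each $z$-derivative and one argument $-\partial_v\varphi(Y_\pm)$ for the $v$-derivative, if there is one. Cumulants of order at least two are invariant under shifts, so the moment bounds prove (a).

(b) We have $\partial_z^2\ln(1+e^\Psi)=\operatorname{Var}Y-\operatorname{Var}Y_-$. The density bound gives $\operatorname{Var}Y\gtrsim1$. For $z>0$, the variable $|Y_-|$ is stochastically dominated by an exponential variable of rate $z$, so $\operatorname{Var}Y_-\le2/z^2$. This proves the claim for $z$ above some constant.

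On the remaining compact range of $z$, the difference converges uniformly as $v\to0$ to the corresponding difference for a normal variable. That limit is positive, because truncating a normal variable strictly decreases its variance. Decreasing $\gamma_0$ completes the proof. The second claim is symmetric. ∎

## B Omitted Proofs from Section 5

### B.1 The Variance of $L$ in the Wide Case

We show that $\operatorname{Var}L\gtrsim\tau^2$ at the point $0$. Recall that $\tau$ is large. By minimality of $\tau$, we have $Q\ge Q(t_0)/e$ on $\tau$ consecutive integers with endpoint $t_0$. By concavity, these contain an interval $I$ of $\Omega(\tau)$ integers such that every $t\in I$ satisfies
$$Q(t+1)\ge Q(t_0)/e,\qquad|\nabla\ln Q(t)|\lesssim1/\tau.$$

The functions $\nabla\ln A$ and $\nabla\ln B$ are nonincreasing and sum to $\nabla\ln Q$. So each varies by $O(1/\tau)$ on $I$. By (4) and Lemmas 4 and 6, each of the $N$ guessed borderline winners has $-\nabla\ln S_a\gtrsim Z/\sigma$ on $I$. Therefore $-\nabla\ln A\gtrsim NZ/\sigma\ge N\eta/\tau$ there. As $N\eta$ is large, there is $H\ge1/\tau$ with
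$$-\nabla\ln A\asymp H\asymp\nabla\ln B\qquad\text{on }I.$$

Put $H'=\min\{H,1\}$ and fix $s\in I$. The events $L\le s\le U$, $L>s$ and $U<s$ partition the probability space. Hence
$$P(A,B)=Q(s)+\sum_{t>s}Q(t)\Big(1-\frac{B(t-1)}{B(t)}\Big)+\sum_{t<s}Q(t)\Big(1-\frac{A(t+1)}{A(t)}\Big).$$
By log-concavity, each factor in parentheses is $O(H')$. By (6), $\sum_tQ(t)\lesssim\tau Q(t_0)$. Thus $P_J(A,B)\le P(A,B)\lesssim H'\tau Q(t_0)$.

For each $t\in I$, it follows that $\Pr[L=t+1]\gtrsim H'Q(t_0)/P_J(A,B)\gtrsim1/\tau$. Since $|I|\gtrsim\tau$, we get $\operatorname{Var}L\gtrsim\tau^2$. ∎

### B.2 Proof of Lemma 8

Write $P_J=P_J(A,B)$. By (2), for $i\in\{t_0-1,t_0\}$,
$$\kappa\ge\Pr[T\le i]\Pr[T>i]\ge\frac\lambda4\Pr[L\le i]\Pr[U>i]\ge\frac{\lambda\,Q(i)\,Q(i+1)}{4P_J^2}.$$
Using $P_J\le MQ(t_0)$ and $\lambda\ge M^{-4}$, we obtain $Q_1/P_J\le4M^5\kappa$. As $P_J\le1$, the first claim follows.

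Let $a$ be a guessed borderline winner, so $\sigma_a\le\sigma$. By (4),
$$-(\ln S_a)'=\frac{\Psi_z}{\sigma_a(1+e^{-\psi_a})}.$$
Within distance 1 of $t_0$, this is $O(Z/\sigma_a)=O(N^{-1/2})$. Within distance 1 of $t_0+\gamma_1\sigma_a^2/2$, it is $\Omega(1)$, since there $z_a$ is positive and of order $\sigma_a$.

All factors of $Q$ are log-concave, and $Q$ is maximized at $t_0$. Hence $Q(t+1)\le e^{-\Omega(1)}Q(t)$ for $t\ge t_0+\gamma_1\sigma^2/2$. The guessed borderline loser gives the same decay on the left. Thus $Q(t)\le e^{-\Omega(\sigma^2)}Q_1$ outside $J$. By (2) and $\sigma^2\ge N\ln M$,
$$\ln\frac{P(W^*)}{P_J}\le\frac{\sum_{t\notin J}Q(t)}{P_J}\le4M^6e^{-\Omega(N\ln M)}\kappa\le M^{-10}\kappa.$$
Finally, $\Theta(g_W)\le\ln P(W)\le\ln P(W^*)$ and $\Theta(0)=\ln P_J$. ∎

### B.3 Proof of Lemma 9

**Interpolating between the two candidates.** Let $y$ range between $\psi_a(t_0)$ and $\psi_b(t_0)$, and let $v$ range between $1/\sigma_a$ and $1/\sigma_b$. Define $z=z(y,v)$ by $\Psi(z,v)=y$. By Lemma 6, (5) and Lemma 4,
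$$\langle z\rangle\asymp Z,\qquad|\partial_yz|\lesssim1/Z,\qquad|\partial_vz|\lesssim Z^2.$$

Put $\zeta=z+v(t-t_0)$ and $\psi(t)=\Psi(\zeta,v)$. This family contains $\psi_a$ and $\psi_b$. For $t$ within distance 2 of $J$, let $x=1+|t-t_0|/\sigma$. Then $\langle\zeta\rangle\lesssim Zx$ and $v\langle\zeta\rangle\le\gamma_0$. We have $\psi'=v\Psi_z$ and $\psi''=v^2\Psi_{zz}$. Lemma 4 and $Z/\sigma\lesssim N^{-1/2}$ give
$$|\psi'|\lesssim Zx/\sigma,\qquad|\psi''|\lesssim\sigma^{-2},\qquad|\partial_y\psi'|\lesssim\sigma^{-1},\qquad|\partial_y\psi''|\lesssim\sigma^{-2},$$
$$\partial_v\psi'(t_0)=\Psi_z+O(Z^2/\sigma)\asymp Z,$$
$$\partial_v\psi''=2v\Psi_{zz}+v^2\Psi_{zzz}\,\partial_v\zeta+v^2\Psi_{zzv}=O(Zx/\sigma).$$

Changing first $y$ and then $v$, and using $w\le\sigma$, we obtain
$$Z\,|\sigma_a^{-1}-\sigma_b^{-1}|\lesssim|\Delta'(t_0)|+|\Delta(t_0)|/\sigma\le d,\qquad\text{and then}\qquad|\Delta''(t)|\lesssim dx/\sigma.\tag{15}$$

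**(a)** If $u_a\ne u_b$, then $|\sigma_a^{-1}-\sigma_b^{-1}|\gtrsim M^{-3/2}$, and (15) gives the lower bound. Otherwise $\ell_a\ne\ell_b$, so $|\Delta(t_0)|\gtrsim1/\sigma_a$ and $d\gtrsim1/M$. For the upper bound, $|\Delta'(t_0)|\lesssim Z/\sigma$, and Lemma 6 gives $|\Delta(t_0)|/w\lesssim(1+\tau Z/\sigma)/w\lesssim Z/\sigma$.

**(b)** By (4),
$$\alpha(t)=(1-q(t))\Delta(t),\qquad\beta(t-1)=q(t)\Delta(t),\qquad q(t)=\int_0^1\frac{ds}{1+e^{\psi_b(t)+s\Delta(t)}}.\tag{16}$$
Adding the first two identities at $t_0$ proves (b).

**(c)** Write $E(t)$ for any factor of the form $\exp(O(1+|t-t_0|/w))$. Since $\tau\le\eta w$, we have $E(t)\lesssim\omega(t)^{1/2}$. Integrating (15) gives
$$|\Delta|/w+|\Delta'|+w|\Delta''|\le d\,E(t).$$
The first two derivatives of $y\mapsto(1+e^y)^{-1}$ are bounded in absolute value by the function itself. Hence $|q'|\lesssim q\,Zx/\sigma$ and $|q''|\lesssim q\,(Zx/\sigma)^2$.

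For $c\in\{a,b\}$, the function $\psi_c$ is increasing, and $\psi_c'(t)\lesssim Z/\sigma$ whenever $t\le t_0$ and $\psi_c(t)\ge0$. With Lemma 6, this gives a lower bound on $\max\{\psi_c(t),0\}$, and so
$$q(t)\le\exp\big(-y_0+O(1+(\tau+|t-t_0|)Z/\sigma)\big).$$
In the narrow case this is at most $\lambda E(t)$. In the wide case, $q\le q^{1/Z}\le e^{-Z}E(t)$. Therefore
$$q+w|q'|+w^2|q''|\le\lambda'E(t),$$
where $\lambda'=\lambda$ in the narrow case and $\lambda'=Z^2e^{-Z}\le\eta/Z$ in the wide case. The last inequality holds because $Z\gtrsim\eta\sqrt N$. Applying the product rule to (16) proves (c).

**(d)** By Lemma 6, $1-q(t_0)\gtrsim1$, and in the narrow case $q(t_0)\asymp\lambda$. For a steep swap,
$$|\Delta'(t_0)|\ge(1-\sqrt\eta)\,d,\qquad|q'(t_0)\Delta(t_0)|\lesssim\lambda'\sqrt\eta\,d.$$
So when we differentiate (16) at $t_0$, the term containing $\Delta'(t_0)$ dominates in $\alpha'(t_0)$. In the narrow case it also dominates in $\beta'(t_0-1)$. ∎
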